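\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.25in]{geometry}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\dem}{\mathfrak{s}}

\title{A Short Proof of the Identification of\\ Demand from Micro Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Berry and Haile (2022) showed that consumer-level choice data, together with instruments for prices alone, identify a nonparametric model of differentiated products demand. This paper gives a simpler proof. The hard step is to recover the function through which consumer attributes enter demand. Existing arguments differentiate inverse demand, obtain ratios of Jacobians at nearby points, and multiply these ratios along chains. Here the Jacobian at each point is obtained directly, as the derivative of an observed matching function. The proof covers the full model, including endogenous product characteristics, and does not require demand to be differentiable or even continuous.
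\end{abstract}

\section{Introduction}

Demand for differentiated products is often estimated from data that link the choices of individual consumers to their attributes. Consumers in one market face the same prices and the same unobserved demand shocks, so comparisons among them should reveal something that market shares cannot. But attributes act through an unknown index, which in turn enters an unknown demand function. How can the two be separated? And how much machinery does this take?

Berry and Haile (2022), henceforth BH, answered the first question.\footnote{I follow the April 2022 text and its numbering of assumptions and theorems. The published version is Berry and Haile (2024). For the argument in that version and in Berry and Haile (2021), I rely on the account in Chen (2025).} In their model, holding other observables fixed, a consumer with attributes $z\in\R^J$ in market $t$ has choice probabilities $\sigma(g(z)+h_t,p_t)$. The functions $\sigma$ and $g$ and the shock $h_t$ are all unknown. Their main result is that instruments for the prices $p_t$ suffice to identify how demand in each market responds to price (Theorem 1) and, when product characteristics are exogenous, the entire demand system (Theorem 2).

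This paper addresses the second question. Most of BH's proof goes into identifying $g$. They differentiate inverse demand in two markets to find $[Dg(z)]^{-1}Dg(z')$ for almost all nearby $z$ and $z'$. They then cover the attribute space with small balls and multiply these matrices along a chain ending at a point $z^0$, where $Dg(z^0)=I$ by normalization.

The ratios and the chain can both be avoided. The gap between two markets' shocks is the same for all consumers, however far apart their attributes are. So if that gap is offset by a move from $z$ to $z'$, and also by a move from $z^0$ to $m$, then
\[
g(z')-g(z)=g(m)-g(z^0).
\]
The data reveal $m$ as a function of $z'$, and the derivative of this function at $z'=z$ is $Dg(z)$.

Several parts of the argument come from earlier work. First, the model, the overall plan, and the idea of equating choice probabilities across markets with the same prices are BH's. The steps after the identification of $g$ are also essentially theirs, with the completeness argument of Newey and Powell (2003) written out. Second, inferring equal increments from two indifferences that use the same offsetting change is a classical device in conjoint measurement. It underlies standard sequences (Krantz, Luce, Suppes, and Tversky (1971)) and the tradeoff method of Wakker and Deneffe (1996). Third, Fosgerau and Kristensen (2021) identify index models from injectivity without smoothness, although they take the counterpart of $g$ as known.

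What I add is to place one of the two indifferences at the normalization point and differentiate. To my knowledge this has not been used for BH's theorem. Berry and Haile (2021, section 7.2) give a simplified presentation of their own argument. Chen (2025, section 3.2) gives a short informal version for one good, which retains the derivative ratios and the chain. Grigorian (2026) recovers $g$ directly, but with $\sigma$ restricted to a logit form.

Section \ref{sec:model} states the model, and section \ref{sec:example} illustrates the idea. Section \ref{sec:id} contains the complete proof. Section \ref{sec:discuss} compares it with the original, and section \ref{sec:conclusion} concludes.

\section{Model and Features of Interest}\label{sec:model}

\subsection{Setup}

There are $J$ goods and an outside option. Markets $t$ form a standard probability space. Each has prices $P_t$, other observed characteristics $X_t$, instruments $W_t$, and an unobserved, integrable vector of demand shocks $\Xi_t\in\R^J$. Lowercase letters denote realizations. Consumer $i$ has observed attributes $(Y_{it},Z_{it})\in\R^H\times\R^J$, with the same support $\Omega(x)$ in all markets where $X_t=x$. As in BH, a support is the set of values that occur in the population. It may be open, and each of its points is realized.

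\subsection{Demand and Conditional Demand}

\emph{Demand} is the vector $\dem(z,y,p,x,\xi)\in\R^J$ of a consumer's choice probabilities, or expected quantities. Its domain $\mathcal C$ is the support of $(Z_{it},Y_{it},P_t,X_t,\Xi_t)$. \emph{Conditional demand} in market $t$ is
\[
\bar\dem(z,y,p;t)=\dem(z,y,p,x_t,\xi_t).
\]
Its domain $\mathcal C(x_t,\xi_t)$ is the support of $(Z_{it},Y_{it},P_t)$ given $(X_t,\Xi_t)=(x_t,\xi_t)$. Conditional demand describes what would happen in market $t$ at other prices.

\subsection{Core Assumptions}

\begin{assumption}[Index]\label{a:index}
There are functions $\sigma$ and $\gamma$, with values in $\R^J$, such that $\dem(z,y,p,x,\xi)=\sigma(\gamma(z,y,x,\xi),y,p,x)$.
\end{assumption}

\begin{assumption}[Invertible Demand]\label{a:invert}
For each $(y,p,x)$, the map $\sigma(\cdot,y,p,x)$ is one-to-one on the index values that occur with $(y,p,x)$.
\end{assumption}

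\begin{assumption}[Injective Index]\label{a:inject}
For each $(y,x,\xi)$, the map $\gamma(\cdot,y,x,\xi)$ is one-to-one on $\Z(y,x)=\{z:(y,z)\in\Omega(x)\}$.
\end{assumption}

\begin{assumption}[Separable Index]\label{a:sep}
$\gamma(z,y,x,\xi)=\Gamma(z,y,x)+\xi$ for some function $\Gamma$.
\end{assumption}

Following BH, center the shocks by writing
\[
g(z,y,x)=\Gamma(z,y,x)+E[\Xi_t\mid X_t=x],\qquad h_t=\xi_t-E[\Xi_t\mid X_t=x_t].
\]
The index in market $t$ is then $g(z,y,x_t)+h_t$. As a random variable, $h_t$ is integrable and satisfies $E[h_t\mid X_t]=0$. If $x_t=x_{t'}$, then $h_{t'}-h_t=\xi_{t'}-\xi_t$.

\subsection{Technical Conditions and Normalization}

For each $x$, fix a base point $(y^0(x),z^0(x))\in\Omega(x)$.

\begin{assumption}[Technical Conditions]\label{a:tech}
For each $x$, the set $\Z(y^0(x),x)$ is open and connected, and $g(\cdot,y^0(x),x)$ is continuously differentiable on it.
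\end{assumption}

This is weaker than BH's Assumption 5. Theirs also requires $g$ to be uniformly continuous in $z$, $\sigma$ to be continuously differentiable in the index, and both Jacobians to be nonsingular almost surely.

An invertible affine change of the index at each $x$ can be absorbed into $\sigma$. I remove this freedom with BH's normalizations: $E[\Xi_t]=0$ and
\begin{equation}\label{eq:norm}
g(z^0(x),y^0(x),x)=0,\qquad D_zg(z^0(x),y^0(x),x)=I.
\end{equation}
As in BH, this presupposes a nonsingular Jacobian at the base point. I need nonsingularity nowhere else.

\section{A Parametric Example}\label{sec:example}

Suppose there is one good, $z$ is income, $z^0=1$, and the purchase probability is $F(\ln z+\xi_t-\alpha p_t)$, with $F$ strictly increasing. The analyst knows neither $F$ nor that $g(z)=\ln z$.

Take two markets with equal prices. Suppose a consumer with income $4.04$ in the first buys as often as one with income $4$ in the second. The analyst will then also find that income $1.01$ in the first is equivalent to income $1$ in the second. Both moves offset the same gap in shocks, so $g(4.04)-g(4)=g(1.01)-g(1)$. In general, the data pair a move from $z$ to $z'$ with a move from $1$ to $m=z'/z$. The derivative of $m$ with respect to $z'$ is $1/z$, which is $g'(z)$. The shape of $F$ has played no part.

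\section{Identification}\label{sec:id}

In each market of the population, one observes $(p_t,x_t,w_t)$ and the function
\[
s_t(z,y)=\dem(z,y,p_t,x_t,\xi_t),\qquad (y,z)\in\Omega(x_t).
\]
A \emph{cell} is the set of markets sharing a value of $(x_t,p_t)$. A structure, consisting of $\sigma$, $\Gamma$, and the shocks $\xi_t$, is \emph{admissible} if it satisfies the stated assumptions and normalizations and reproduces the observables. A feature is \emph{identified} if any two admissible structures agree on it. In results that use instruments, agreement is up to a set of cells of probability zero. BH's results carry the same qualification implicitly (see section \ref{sec:null}).

The proof identifies $g$, then the shocks $h_t$, then demand. For the first two steps, set $y=y^0(x)$ and suppress $x$ and $y$, so that $s_t(z)=\sigma(g(z)+h_t,p_t)$ for $z\in\Z$. By Assumption \ref{a:invert}, for any markets $t,t'$ in the same cell and any $z,z'\in\Z$,
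\begin{equation}\label{eq:equal}
s_t(z')=s_{t'}(z)\quad\Longleftrightarrow\quad g(z')-g(z)=h_{t'}-h_t.
\end{equation}
No other property of $\sigma$ will be used.

\subsection{Key Lemma}

\begin{assumption}[Nondegeneracy]\label{a:nondeg}
For each $x$ there is a cell $(x,p)$ in which the support of $\Xi_t$ contains an open ball of $\R^J$.
\end{assumption}

\begin{lemma}\label{lem:g}
If Assumptions \ref{a:index}--\ref{a:nondeg} hold, then for every $x$ the function $g(\cdot,y^0(x),x)$ is identified.
\end{lemma}

\begin{proof}
Fix $x$ and $z\in\Z$. Call $m\in\Z$ a \emph{match} for $z'\in\Z$ if some markets $t,t'$ in a common cell with this $x$ satisfy
\[
s_t(z')=s_{t'}(z)\qquad\text{and}\qquad s_t(m)=s_{t'}(z^0).
\]
This definition involves only observables. By \eqref{eq:equal} and $g(z^0)=0$, the two equalities are equivalent to
\begin{equation}\label{eq:match}
g(z')-g(z)=h_{t'}-h_t=g(m).
\end{equation}
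Since $g$ is one-to-one, $z'$ has at most one match, namely
\[
m_z(z')=g^{-1}\bigl(g(z')-g(z)\bigr).
\]

Every sufficiently small $d\in\R^J$ equals $h_{t'}-h_t$ for some markets in the cell of Assumption \ref{a:nondeg}: take $\xi_t$ at the center of the ball and $\xi_{t'}=\xi_t+d$. Every sufficiently small $d$ also equals $g(m)$ for some $m$, by \eqref{eq:norm} and the inverse function theorem at $z^0$. That theorem further gives $D(g^{-1})(0)=I$. Taking $d=g(z')-g(z)$, which tends to zero as $z'\to z$, shows that \eqref{eq:match} can be solved for all $z'$ near $z$.

The observed function $m_z$ is therefore defined on a neighborhood of $z$, and the chain rule gives
\begin{equation}\label{eq:formula}
Dm_z(z)=Dg(z).
\end{equation}
Thus $Dg$ is identified at every $z\in\Z$. Because $\Z$ is open and connected and $g(z^0)=0$, this determines $g$.
\end{proof}

\subsection{Identification of Conditional Demand}

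Two more of BH's conditions allow the shocks to be recovered.

\begin{assumption}[Common Choice Probability]\label{a:ccp}
For each $x$, some vector $s^*(x)$ lies in the range of $s_t(\cdot,y^0(x))$ for every market $t$ with $x_t=x$.
\end{assumption}

\begin{assumption}[Instruments for Prices]\label{a:iv}
(i) $E[h_t\mid X_t,W_t]=E[h_t\mid X_t]$ almost surely. (ii) Any integrable $\Psi(X_t,P_t)$ with $E[\Psi(X_t,P_t)\mid X_t,W_t]=0$ almost surely is itself zero almost surely.
\end{assumption}

\begin{lemma}\label{lem:h}
If Assumptions \ref{a:index}--\ref{a:iv} hold, then the shocks $h_t$ are identified.
\end{lemma}

\begin{proof}
Let $t$ and $t'$ lie in the same cell. By Assumption \ref{a:ccp}, the data contain points $z,z'$ with $s_t(z')=s_{t'}(z)$. By \eqref{eq:equal}, $h_{t'}-h_t=g(z')-g(z)$, which Lemma \ref{lem:g} identifies.

Hence, if $\tilde h_t$ are the shocks of a second admissible structure, $\tilde h_t-h_t$ is constant on each cell. Write it as $\Psi(x_t,p_t)$.\footnote{Conditioning on $(X_t,P_t)$ averages over a cell, so $\Psi$ agrees almost surely with the measurable function $E[\tilde h_t-h_t\mid X_t,P_t]$.} Both $h_t$ and $\tilde h_t$ are integrable, and by Assumption \ref{a:iv}(i) both have mean zero given $(X_t,W_t)$. The same is then true of $\Psi(X_t,P_t)$. Assumption \ref{a:iv}(ii), applied to each component, gives $\Psi(X_t,P_t)=0$ almost surely.
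\end{proof}

\begin{theorem}[Berry and Haile]\label{thm:cond}
If Assumptions \ref{a:index}--\ref{a:iv} hold, then each market's conditional demand $\bar\dem(\cdot;t)$ is identified on $\mathcal C(x_t,\xi_t)$.
\end{theorem}

\begin{proof}
Among markets $t'$ with $x_{t'}=x_t$, the equality $\xi_{t'}=\xi_t$ holds exactly when $h_{t'}=h_t$. So Lemma \ref{lem:h} identifies the markets $t'$ that share $(x_t,\xi_t)$. The set $\mathcal C(x_t,\xi_t)$ consists of the points $(z,y,p_{t'})$ with $t'$ such a market and $(y,z)\in\Omega(x_t)$. At each such point, $\bar\dem(z,y,p_{t'};t)$ equals the observed value $s_{t'}(z,y)$.
\end{proof}

\subsection{Identification of Demand}

So far $X_t$ has been allowed to be endogenous. Separating its effects from those of $\Xi_t$ takes one more condition.

\begin{assumption}[Exogenous Product Characteristics]\label{a:exog}
$E[\Xi_t\mid X_t]=0$.
\end{assumption}

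\begin{theorem}[Berry and Haile]\label{thm:demand}
If Assumptions \ref{a:index}--\ref{a:exog} hold, then demand $\dem$ is identified on $\mathcal C$.
\end{theorem}

\begin{proof}
Now $\xi_t=h_t$, which Lemma \ref{lem:h} identifies. Every point of $\mathcal C$ has the form $(z,y,p_t,x_t,\xi_t)$ for some market $t$, and there $\dem$ equals the observed value $s_t(z,y)$.
\end{proof}

\section{Discussion}\label{sec:discuss}

\subsection{What Has Been Removed?}

Lemma \ref{lem:g} replaces BH's Lemmas 1--3. Those lemmas proceed by
\begin{enumerate}
\item[(a)] finding a radius, uniform over $\Z$, within which any two points can be compared, and showing that this radius is identified;
\item[(b)] differentiating inverse demand in two markets and canceling its Jacobian, which yields $[Dg(z)]^{-1}Dg(z')$ for almost all nearby pairs;
\item[(c)] covering $\Z$ with a lattice of balls, joining each $z$ to $z^0$ by a simple chain, and multiplying along the chain;
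\item[(d)] extending from almost all $z$ to all $z$ by continuity; and
\item[(e)] recovering $g$ from $Dg$.
\end{enumerate}
Formula \eqref{eq:formula} does the work of (a)--(d). It holds at every point, and the neighborhood used to derive it may vary with that point. Only (e) remains. The identification of $g$ is still constructive, since $g(z)$ is the line integral from $z^0$ to $z$ of the observed matrix field $u\mapsto Dm_u(u)$.

The conditions that supported (a)--(d) are removed with them. For example, in section \ref{sec:example} the strictly increasing function $F$ may have jumps, or a derivative that vanishes almost everywhere. In the latter case step (b) is unavailable, while Lemma \ref{lem:g} applies unchanged.

\subsection{What If There Is No Common Choice Probability?}

Assumption \ref{a:ccp} served only to show that $\tilde h_t-h_t$ is constant on each cell. The same conclusion holds if, instead, the support of $\Xi_t$ in each cell is connected.

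To see this, fix a cell and recall that $g(\Z)$ contains a ball about the origin. If $h_{t'}-h_t$ lies in that ball, it equals $g(m)$ for some $m$, so $s_t(m)=s_{t'}(z^0)$ by \eqref{eq:equal}. The second structure has the same $g$, so \eqref{eq:equal} also gives $\tilde h_{t'}-\tilde h_t=g(m)=h_{t'}-h_t$. Thus $\tilde h_t-h_t$ is a locally constant function of $h_t$ on a connected set, and is therefore constant.

Both theorems follow as before. This use of connectedness parallels Fosgerau and Kristensen (2021, Lemma 4.2). It takes the place of integrating the derivative of inverse demand, the route taken in Chen's (2025) account of Berry and Haile (2024).

\subsection{Why Allow a Null Set?}\label{sec:null}

BH state their results for all markets, but they rest on the uniqueness result of Newey and Powell (2003), which holds almost surely. Under their assumptions the qualification cannot be removed. Suppose that $\Pr(P_t=p\mid X_t=x)=0$ for some cell $(x,p)$. Add a vector $c\neq0$ to the shocks in that cell, and replace $\sigma(\gamma,y,p,x)$ there by $\sigma(\gamma-c,y,p,x)$. The observables and all of BH's assumptions are preserved. Yet if the shocks in that cell have support $\R^J$, demand at $(p,x)$ has changed.

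The only exceptional cells in my proof are those where $\Psi\neq0$ in Lemma \ref{lem:h}. By iterated expectations, these almost surely have probability zero given $(X_t,\Xi_t)$. They therefore exclude only a null set of counterfactual prices in almost every market. If the conclusion of Assumption \ref{a:iv}(ii) is read as holding at every support point, there are no exceptional cells and the same proof covers every market.

\section{Conclusion}\label{sec:conclusion}

Two markets in the same cell differ by a single shift of the index, common to all consumers. Comparing the changes in attributes that offset this shift at an arbitrary point and at the normalization point reveals the Jacobian of the index function. Differences in shocks within a cell then follow from equal choice probabilities, and instruments for prices fix their levels. These steps give both of Berry and Haile's theorems, under weaker technical conditions than the original proof required.

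\section*{References}
\begingroup
\small
\setlength{\parindent}{-1.5em}
\setlength{\leftskip}{1.5em}
\setlength{\parskip}{4pt}

\noindent\hspace*{-1.5em}Berry, S. T., and P. A. Haile (2021): ``Foundations of Demand Estimation,'' in \emph{Handbook of Industrial Organization}, vol.~4, Elsevier.

Berry, S. T., and P. A. Haile (2022): ``Nonparametric Identification of Differentiated Products Demand Using Micro Data,'' arXiv:2204.06637, version of April 13, 2022.

Berry, S. T., and P. A. Haile (2024): ``Nonparametric Identification of Differentiated Products Demand Using Micro Data,'' \emph{Econometrica}, 92(4), 1135--1162.

Chen, J. (2025): ``Reinterpreting Demand Estimation,'' arXiv:2503.23524, version of March 30, 2025.

Fosgerau, M., and D. Kristensen (2021): ``Identification of a Class of Index Models: A Topological Approach,'' \emph{Econometrics Journal}, 24(1), 121--133. Numbering as in arXiv:2004.07900.

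Grigorian, R. (2026): ``Uniformly Consistent Semi-nonparametric Demand Estimation with Micro-Data,'' arXiv:2607.21323.

Krantz, D. H., R. D. Luce, P. Suppes, and A. Tversky (1971): \emph{Foundations of Measurement}, vol.~I, Academic Press.

Newey, W. K., and J. L. Powell (2003): ``Instrumental Variable Estimation of Nonparametric Models,'' \emph{Econometrica}, 71(5), 1565--1578.

Wakker, P., and D. Deneffe (1996): ``Eliciting von Neumann--Morgenstern Utilities When Probabilities Are Distorted or Unknown,'' \emph{Management Science}, 42(8), 1131--1150.

\endgroup

\end{document}
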